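# SHARP MINIMAX LIMITS OF ESTIMATION AND VARIABLE SELECTION FOR HIGH-DIMENSIONAL VARYING-COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the minimax estimation risk, and the weakest signal that permits exact variable selection, in varying-coefficient models with $p\ge n$ predictors of which $s$ are relevant. The results cover every sparsity at which the oracle estimator is consistent, and need no restricted eigenvalue condition on the basis-expanded design. The familiar answer, a nonparametric term plus a subset search term, turns out to be incomplete. For smoothness $d$ there is a third term, of order $(s\log p/n)^{2d+1}$ per coefficient up to an explicit logarithm, and it can dominate by a power of $n$. Where it dominates, we find the exact constant of the minimax risk and a zero-one threshold for selection. The constant depends on neither the noise level nor the covariance of the predictors. A group lasso with an added roughness penalty attains the estimation rate up to the logarithm.

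*Key words and phrases:* All-or-nothing phenomenon, exact minimax constant, group lasso, oracle rate, restricted eigenvalue, support recovery.

## 1. Introduction

Varying-coefficient models (Hastie and Tibshirani (1993)) let the effect of each predictor change with an index such as time or age. With a response $Y$, predictors $X\in\mathbb R^p$, an index $T\in[0,1]$, and a known link $g$, the model is
$$g(E[Y|X,T])=X^T\alpha(T),\qquad \alpha=(\alpha_1,\ldots,\alpha_p)^T. \tag{1.1}$$
When $p$ exceeds the sample size $n$, one assumes that at most $s$ of the $\alpha_j$ are nonzero and that each has $d$ derivatives. Two questions are basic. How accurately can $\alpha$ be estimated? How strong must the nonzero coefficients be if they are to be identified?

Penalized splines have given partial answers. Wei, Huang, and Li (2011), for least squares, and Lian (2012), for quasi-likelihood, proved that the adaptive group lasso selects the true model and matches the oracle rate. With $K$ basis functions, Lian requires $(Ks)^4=o(n)$, and for bounded $s$ he allows $\log p=o(n^{d/(2d+1)})$. Klopp and Pensky (2015) began the minimax study of the model. Their bounds agree up to a factor of at most $\log p$, and for Gaussian predictors their upper bound needs $s^2\log p=O(\sqrt n)$. Ghosh, Bhogale, and Deshpande (2025) obtained near-minimax rates for a Bayesian tree ensemble.

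These results are in line with the two-term formula
$$s\Big(n^{-2d/(2d+1)}+\frac{\log(p/s)}{n}\Big), \tag{1.2}$$
known from sparse additive models (Raskutti, Wainwright, and Yu (2012)). For selection, the benchmark is the nonparametric testing rate found in white noise models (Comminges and Dalalyan (2012); Butucea and Stepanova (2017)).

The group lasso analyses use a restricted eigenvalue condition for the expanded design, such as Lian's (c10). This condition has an intrinsic limit. Each B-spline is nonzero at only about $n/K$ observations, so the condition can hold for all supports only if $n/K\gtrsim s\log(p/s)$ (Foucart et al. (2010); see also Eftekhari et al. (2015)). It is natural to ask whether this limit belongs to the method or to the problem.

We show that it belongs partly to each. For Hölder coefficients, the minimax risk has order
$$s\Big(n^{-2d/(2d+1)}+\frac{\log(p/s)}{n}+h^{2d+1}\Big),\qquad h=\frac{2w}{\log(e+sw^{2d})},\quad w=\frac{s\log(p/s)}{n}. \tag{1.3}$$
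Thus (1.2) remains valid for some distance beyond the reach of restricted eigenvalues, and then fails. It can tend to zero while the true risk tends to infinity, even for independent standard normal predictors. The same term $h^{2d+1}$ enters the threshold for selection. Whenever it dominates, we solve both problems with exact constants.

The new term arises because all coefficients share one index. If all $s$ of them are spikes on the same short interval, only the observations in that interval carry information on the support. The length $h$ is the point at which these observations just suffice. The main work is to show that nothing worse can happen.

The closest antecedents of this effect concern sparse linear regression, where support recovery is limited by channel capacity (Jin, Kim, and Rao (2011); Verzelen (2012)). Our lower bound adapts the conditional second moment method behind the all-or-nothing theorem of Reeves, Xu, and Zadik (2019). Our upper bound combines the small-ball and net argument of Rudelson and Vershynin (2009) with a sharp extremal inequality for smooth functions.

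The results have limits. The upper bounds require a link with derivative bounded above and below, so for logistic and Poisson models we give only lower bounds. The selection theorem assumes the identity link and known second moments of the predictors. The procedures that attain the exact logarithm use exhaustive search, and we do not study adaptation to $s$ or $d$.

Section 2 defines the procedures and states the theorems. Section 3 gives examples. The regularity conditions and all proofs are in the Appendix.

## 2. Estimators and Minimax Properties

We observe $n$ independent copies of $(X,T,Y)$, where
$$Y=\mu(X^T\alpha(T))+\varepsilon,\qquad \mu=g^{-1}.$$
Conditions (c1)−(c4) in the Appendix ask that $T$ be uniform, that unit linear combinations of $X$ be sub-Gaussian with bounded densities given $T$, that $\mu'$ be bounded above and below, and that $\varepsilon$ be sub-Gaussian. The law of $X$ may vary arbitrarily with $T$, and no variance function is specified.

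We write $\|\cdot\|$ for the $L_2[0,1]$ norm of a scalar or vector function. The symbol $|\cdot|$ denotes the Euclidean norm, cardinality, or Lebesgue measure. Fix an integer $d\ge1$ and $L>0$. Let $[f]$ be the Lipschitz constant of $f^{(d-1)}$, and let
$$\mathcal H=\{f:\|f\|_\infty\le L,\ [f]\le L\},\qquad \mathcal F_s=\{\alpha\in\mathcal H^p:|S(\alpha)|\le s\},$$
where $S(\alpha)=\{j:\alpha_j\ne0\}$. Put
$$\ell=\log\frac ps,\qquad w=\frac{s\ell}{n},\qquad \gamma=sw^{2d},\qquad h=\frac{2w}{\log(e+\gamma)},\qquad \rho_n^2=\frac{L^2h^{2d+1}}{(2d+1)(d!)^2}.$$
Here $\gamma$ is the signal-to-noise ratio of $s$ spikes of width $w$, and $\rho_n$ is the norm of the spike $L(h-t)_+^d/d!$. The classical rates per coefficient, for estimation and for testing, are
$$r_e=n^{-2d/(2d+1)}+\frac\ell n,\qquad r_t=\Big(\frac{\sqrt\ell}{n}\Big)^{4d/(4d+1)}+\frac\ell n .$$

**Assumption (A).** $p\ge n$, $\ s=O(n^{2d/(2d+1)})$, and $h\to0$.

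For larger $s$ even the oracle is inconsistent. The condition $h\to0$ is equivalent to $s\log p=o(n\log(es))$.

Minimax quantities are defined for any fixed sequence of designs satisfying our conditions, with independent $N(0,\sigma^2)$ errors and fixed $\sigma>0$. The lower bounds hold even if the design law is known. The upper bounds hold for all errors satisfying (c4).

### 2.1. Estimation

Let $R^*=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal F_s}E\|\hat\alpha-\alpha\|^2$.

Take a net of $\mathcal H$ in the supremum norm, with mesh $n^{-d/(2d+1)}$, that contains zero and has log-cardinality $O(n^{1/(2d+1)})$. Let $\mathcal N_s$ consist of the members of $\mathcal F_s$ with all coordinates in this net. Divide $[0,1]$ into $K=\lfloor n^{1/(2d+1)}/A_0\rfloor$ equal cells. For a cell $I$, let
$$RSS_I(\beta)=\sum_{T_i\in I}\{Y_i-\mu(X_i^T\beta(T_i))\}^2,\qquad RSS(\beta)=\sum_I RSS_I(\beta).$$
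For large constants $A_0$ and $C_0$, the set of candidates is
$$\mathcal C=\Big\{\beta\in\mathcal N_s:\ RSS(\beta)\le\min_{\mathcal N_s}RSS+C_0nsr_e,\quad \max_I RSS_I(\beta)\le \frac{C_0n}{K}\Big\}. \tag{2.1}$$
The second requirement keeps the lack of fit from accumulating in a few cells. An estimator chosen from an empty set is taken to be zero.

**Theorem 1.** *Under* (c1)−(c4) *and* (A),
$$R^*\asymp s\,(r_e+h^{2d+1}).$$
*Any estimator chosen from $\mathcal C$ attains this rate.*

Two consequences hold within the range (A). First, the oracle rate $sn^{-2d/(2d+1)}$ is attainable uniformly over $\mathcal F_s$ if and only if
$$\log p=O(n^{1/(2d+1)})\quad\text{and}\quad h=O(n^{-2d/(2d+1)^2}).$$
Second, uniformly consistent estimation is possible if and only if
$$s^{1+1/(2d)}+\frac{s^{1+1/(2d+1)}\log p}{\log(es)}=o(n).$$
To see the latter, put $v=ws^{1/(2d+1)}$. Then $\gamma=v^{2d}s^{1/(2d+1)}$ and $sh^{2d+1}=\{2v/\log(e+\gamma)\}^{2d+1}$. This tends to zero exactly when $v=o(\log(es))$, which also forces $w\to0$. So the sample size needed to pay for an unknown support is superlinear in $s$.

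When the new term dominates, the risk can be found exactly.

**Theorem 2.** *Under* (c1)−(c4) *and* (A)*, if $r_e=o(h^{2d+1})$, then*
$$R^*=(1+o(1))\,\frac{sL^2}{(2d+1)(d!)^2}\Big(\frac{2s\log(p/s)}{n\log\gamma}\Big)^{2d+1}=(1+o(1))\,s\rho_n^2 .$$

The constant does not involve $\sigma$, the link, or the law of the predictors. It is attained by discarding the candidates that lie far from some other candidate, and taking the center of the smallest ball that contains the rest.

### 2.2. Variable selection

For a signal strength $\rho$, the minimax error of selection is
$$e(\rho)=\inf_{\hat S}\ \sup\Big\{P(\hat S\ne S(\alpha)):\ \alpha\in\mathcal F_s,\ \min_{j\in S(\alpha)}\|\alpha_j\|\ge\rho\Big\}.$$

Our selector computes a pilot $\hat\alpha\in\mathcal C$ from most of the sample. From the remaining observations it forms
$$Z_{ij}=\hat\alpha_j(T_i)+\{\Sigma(T_i)^{-1}X_i\}_j\{Y_i-X_i^T\hat\alpha(T_i)\},\qquad \Sigma(t)=E[XX^T|T=t]. \tag{2.2}$$
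Debiasing a pilot before thresholding follows Ndaoud and Tsybakov (2020). In our model the pilot can be very poor on a set of length $h$. We locate that set from the residuals, erase it, and test each coefficient on what is left.

**Theorem 3.** *Assume* (c1)−(c4) *and* (A)*, that the link is the identity, and that $\Sigma(\cdot)$ is known.*

(i) *There are constants $0<c<C$ such that $e(\rho)\to0$ if $\rho^2\ge C(r_t+h^{2d+1})$, and $\liminf e(\rho)\ge1/2$ if $\rho^2\le c(r_t+h^{2d+1})$.*

(ii) *If $r_t=o(h^{2d+1})$ then, for every fixed $\eta\in(0,1)$,*
$$e((1+\eta)\rho_n)\to0,\qquad e((1-\eta)\rho_n)\to1 .$$
*Moreover, there is a prior on signals with $s$ nonzero coefficients, each of norm at least $(1-\eta)\rho_n$, under which every rule that selects at most $s$ predictors finds only $o(s)$ relevant ones on average.*

### 2.3. A convex estimator based on the group lasso

Let $\lambda=A_1(r_e+w^{2d+1})^{1/2}$, and let $\mathcal S$ be the space of splines of degree $d$ on $\lceil\lambda^{-1/d}\rceil$ equal intervals. Define
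$$\tilde\alpha=\mathop{\arg\min}_{\beta_j\in\mathcal S,\ [\beta_j]\le L_1}\ \frac1n\sum_{i=1}^n\{Y_i-X_i^T\beta(T_i)\}^2+A_2\lambda\sum_{j=1}^p\big(\|\beta_j\|+\lambda[\beta_j]\big). \tag{2.3}$$
On $\mathcal S$, the seminorm $[\cdot]$ is a maximum of finitely many absolute linear forms, so (2.3) is a second-order cone program. Double penalties of this kind were used for additive models by Koltchinskii and Yuan (2010).

**Theorem 4.** *Assume* (c1)−(c4) *and* (A)*, that the link is the identity, and that $w\to0$. For large enough constants $A_1,A_2,L_1$, uniformly over $\mathcal F_s$,*
$$\|\tilde\alpha-\alpha\|^2=O_P\big(s(r_e+w^{2d+1})\big).$$

This is the minimax rate when $\gamma$ is bounded, and it is always within a factor $\log^{2d+1}(e+\gamma)$ of that rate. A restricted eigenvalue condition would limit the number of knots to $O(1/w)$, with an approximation error $sw^{2d}$. Theorem 4 improves this term by the factor $w$.

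## 3. Examples

**Example 1.** Take $d=2$, $s\sim n^a$, and $\log p\sim n^b$, with $a\le4/5$, $b>0$, and $a+b<1$. Up to logarithms, the risk and the squared selection threshold are
$$n^{a-\min\{4/5,\ 1-b,\ 5(1-a-b)\}}\qquad\text{and}\qquad n^{-\min\{(8-4b)/9,\ 1-b,\ 5(1-a-b)\}}.$$
Table 1 compares the risk with the earlier benchmarks.

Table 1. Exponents of $n$ in the estimation risk, for $d=2$ and $b=0.3$.

| $a$ | Formula (1.2) | Restricted eigenvalue bound $s(r_e+w^{2d})$ | Minimax risk |
|---|---|---|---|
| 0.50 | −0.20 | −0.20 | −0.20 |
| 0.55 | −0.15 | −0.05 | −0.15 |
| 0.57 | −0.13 | 0.05 | −0.08 |
| 0.60 | −0.10 | 0.20 | 0.10 |

In the last row, the squared selection threshold is asymptotic to $5000L^2n^{-1/2}(\log n)^{-5}$. The white noise rate would be $n^{-0.7}$.

**Example 2.** In classical regression, Hölder and Sobolev balls have the same $L_2$ rate. Here they do not. The function $x^{-1/2}L(x-t)_+^d/d!$ satisfies $\|f^{(d)}\|=L$. If $s\to\infty$, Lemma A.3 with $x=w/\log n$ shows that the risk over the Sobolev ball is at least of order $s(w/\log n)^{2d}$. In the second row of Table 1 this is $n^{-0.05}$ up to logarithms, against $n^{-0.15}$ for the Hölder ball.

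**Example 3.** The obstruction also affects the logistic and Poisson models of Lian (2012). Let all nonzero coefficients equal $L(x-t)_+^d/d!$, and draw the support from the packing used in the proof of Theorem 1.

For binary responses, the mutual information between the support and the data is at most $nx\log2$. Take $x=c\min(w,1)$. Fano's inequality shows that the risk per coefficient and the squared selection threshold are at least of order $\min(w,1)^{2d+1}$.

A count $Y$ has entropy at most $C+2E\log(1+Y)$. For Poisson responses with the log link, the information is therefore at most $Cnx(1+\sqrt s\,x^d)$. If $w\le1\le\gamma$, the choice $x=cw\gamma^{-1/(2d+2)}$ gives the lower bound $c\gamma^{1/(2d+2)}\ell/n$ for both quantities.

## Appendix. Technical Proofs

We use the following regularity conditions, for a fixed $\kappa\ge1$.

(c1) $T$ is uniform on $[0,1]$.

(c2) For every $t$ and every unit vector $v\in\mathbb R^p$, the law of $v^TX$ given $T=t$ has a density bounded by $\kappa$, and $E[\exp\{(v^TX)^2/\kappa^2\}|T=t]\le2$.

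(c3) $\kappa^{-1}\le\mu'\le\kappa$.

(c4) $E[\varepsilon|X,T]=0$ and $E[\exp(\varepsilon^2/\kappa^2)|X,T]\le2$.

Condition (c2) implies that the eigenvalues of $\Sigma(t)$ are bounded above and below. It holds for centered Gaussian predictors with such eigenvalues, and for the uniform law on $[-1,1]^p$. It excludes discrete predictors.

Constants $c,C$ depend only on $d,L,\kappa,\sigma$, and the constant in (A). We fix $\eta\in(0,1/10]$, let $c_\eta,C_\eta$ depend also on $\eta$, and take $n$ large. For a vector function $u$, write $[u]^2=\sum_j[u_j]^2$. With $m=n/K$, put
$$\|u\|_I^2=\frac1m\sum_{T_i\in I}\{X_i^Tu(T_i)\}^2,\qquad \|u\|_n^2=\frac1n\sum_{i=1}^n\{X_i^Tu(T_i)\}^2=\frac1K\sum_I\|u\|_I^2 .$$

Under (A) we have $\ell\asymp\log p\ge\log n$ and $\ell=o(n)$. Since $h\le1$,
$$s\ge\frac{\gamma}{\log^{2d}(e+\gamma)},\qquad h^{2d+1}\le Cw^{2d+1}=\frac{C\gamma\ell}{n}. \tag{A.1}$$
We distinguish $\gamma\le\gamma_\eta$ from $\gamma>\gamma_\eta$, where $\gamma_\eta$ is a large constant. In the first case $w\to0$ and $w^{2d+1}\le C_\eta\ell/n$. In the second case $s$ is large, and negative powers of $\gamma$ absorb both $C_\eta$ and powers of $w/h\asymp\log\gamma$.

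**Proof of Theorem 1.** The proof uses Lemmas A.1−A.3 below. Fix $\alpha\in\mathcal F_s$ with support $S$, and let $\bar\alpha\in\mathcal N_s$ be its coordinatewise approximation. Take $A_0$ so large that $4ds\le\eta m$. The statements in Steps 1−3 hold with probability $1-O(1/n)$.

*Step 1. Empirical error of the candidates.* Let $D=nsr_e$, so that $\log|\mathcal N_s|\le CD$. Let $\Delta(\beta)\in\mathbb R^n$ have entries $\mu(X_i^T\beta(T_i))-\mu(X_i^T\alpha(T_i))$. Given the design, (c4) and a union bound yield $|\varepsilon^T\Delta(\beta)|\le C\sqrt D\,|\Delta(\beta)|$ on $\mathcal N_s$. Hence
$$\tfrac12|\Delta(\beta)|^2-CD\le RSS(\beta)-|\varepsilon|^2\le2|\Delta(\beta)|^2+CD .$$
We have $|\bar\alpha(t)-\alpha(t)|^2\le sn^{-2d/(2d+1)}\le C$. Bernstein's inequality thus gives $|\Delta(\bar\alpha)|^2\le CD$, and $RSS_I(\alpha)+RSS_I(\bar\alpha)\le Cm$ for all $I$. So $\bar\alpha\in\mathcal C$ if $C_0$ is large. By (c3), for every $\beta\in\mathcal C$ the error $\delta=\beta-\alpha$ satisfies
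$$\|\delta\|_n^2\le Csr_e,\qquad \max_I\|\delta\|_I\le C. \tag{A.2}$$

*Step 2. The error is small outside a short set.* Let $J=S\cup S(\beta)$ and $k=|J\setminus S|=\theta s$. For a given $k$ there are at most $\binom pk\le e^{k\ell+s}$ sets $J$. Fix $\xi\le\xi_\eta$. By Lemma A.1(a), simultaneously for all these sets and all $k\le s$,
$$|E(J,\xi)|\le\frac{k\ell+s+2\log n}{(1-5\eta)\,n\log(1/\xi)} .$$

First take $E_0=E(J,\xi_\eta)$. Lemma A.1(b), (A.2), and $[\delta]^2\le4L^2s$ give
$$|E_0|\le Cw,\qquad \sup_{E_0^c}|\delta|\le C_\eta,\qquad \int_{E_0^c}|\delta|^2\le C_\eta sr_e. \tag{A.3}$$

If $\gamma>\gamma_\eta$, also take $E_1=E(J,\gamma^{-(1-\eta)/2})$. In this case $s+2\log n\le\eta s\ell$. Outside $E_1$, Lemma A.1(b) gives $|\delta|\le C_\eta\gamma^{(1-\eta)/2}\log\gamma$. Therefore
$$|E_1|\le(\theta+C\eta)h,\qquad \sup_{E_1^c}|\delta|^2\le\gamma^{1-\eta/2}. \tag{A.4}$$

*Step 3. The error on the short set.* If $\gamma\le\gamma_\eta$, then Lemma A.2 and (A.3) give
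$$\int_{E_0}|\delta|^2\le Csw^{2d+1}+C_\eta w\le C_\eta sr_e .$$

Suppose $\gamma>\gamma_\eta$. The integral over $E_0\setminus E_1$ is at most
$$Cw\gamma^{1-\eta/2}=Csw^{2d+1}\gamma^{-\eta/2}\le\eta s\rho_n^2 .$$
Since $|S\cap S(\beta)|\le s-k$,
$$[\delta]^2\le L^2\{|S|+|S(\beta)|+2|S\cap S(\beta)|\}\le L^2s(4-2\theta).$$
Lemma A.2 and (A.4) now give
$$\int_{E_1}|\delta|^2\le\{(4-2\theta)\theta^{2d+1}+C\eta\}s\rho_n^2 .$$
The function $(4-2\theta)\theta^{2d+1}$ increases on $[0,1]$ to the value 2. In both cases, then,
$$\max_{\beta\in\mathcal C}\|\beta-\alpha\|^2\le(2+C\eta)s\rho_n^2+C_\eta sr_e. \tag{A.5}$$
The loss never exceeds $4L^2s$, so the exceptional event adds $O(s/n)$ to the risk. This proves the upper bound.

*Step 4. Lower bounds.* We use the lemmas of Assouad and Fano (Tsybakov (2009), Chapter 2). Let $\psi\ne0$ be smooth with support in $(0,1)$, and put
$$\psi_k(t)=cN^{-d}\psi(Nt-k+1),\qquad 1\le k\le N. \tag{A.6}$$
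For small $c$, all signed sums of the $\psi_k$ lie in $\mathcal H$.

Take $N=\lceil n^{1/(2d+1)}\rceil$, and let $\alpha_1,\ldots,\alpha_s$ be such sums. Changing one of the $sN$ signs produces a Kullback-Leibler divergence of at most $Cc^2$. Assouad's lemma gives $R^*\gtrsim sn^{-2d/(2d+1)}$.

Next, there is a packing of $s$-subsets of $\{1,\ldots,p\}$ with log-cardinality $\gtrsim s\ell$ and pairwise symmetric differences of size at least $s/2$. Let the nonzero coefficients equal the constant $c\sqrt{\ell/n}$. The divergences are at most $Cc^2s\ell$, and Fano's lemma gives $R^*\gtrsim s\ell/n$.

By (A.1), these two bounds suffice when $\gamma\le\gamma_\eta$. Otherwise take
$$x=(1-\eta)h,\qquad f(t)=L(x-t)_+^d/d!. \tag{A.7}$$
Then $f\in\mathcal H$ and $s\|f\|_\infty^2\le\gamma$. Also $\ell\le nx\le2s\ell/\log\gamma$, by (A.1). So Lemma A.3 applies, and
$$R^*\ge(1-\eta-o(1))(1-\eta)^{2d+1}s\rho_n^2. \tag{A.8}$$
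This completes the proof. ∎

**Lemma A.1.** *There are $\xi_\eta\in(0,1/e)$ and an event of probability $1-O(1/n)$, determined by $T_1,\ldots,T_n$, on which the following holds. For each $J\subset\{1,\ldots,p\}$ with $2d|J|\le\eta m$ and each $\xi\le\xi_\eta$, there is a random union of cells $E(J,\xi)$ such that*

(a) $P(|E(J,\xi)|\ge x\mid T_1,\ldots,T_n)\le\xi^{(1-5\eta)nx}$ *for all $x>0$;*

(b) *on each remaining cell $I$, every $u$ with $S(u)\subset J$ satisfies*
$$\sup_I|u|\le\xi^{-1}\{\|u\|_I+2\log(1/\xi)[u]K^{-d}\}.$$

**Proof of Lemma A.1.** By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability $1-O(1/n)$ the number of $T_i$ in every interval is within $\sqrt n\log n=o(m)$ of its mean. We condition on such $T_1,\ldots,T_n$.

Let $\mathbf X$ be the matrix of the $X_{ij}$ with $T_i\in I$ and $j\in J$. Call $I$ regular if $\|\mathbf X\|_{op}\le\sqrt m\log(1/\xi)$, and $\|P\|_I\ge\xi\sup_I|P|$ for every polynomial map $P:I\to\mathbb R^J$ of degree less than $d$. Let $E(J,\xi)$ be the union of the irregular cells.

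If $a$ is the left endpoint of $I$, then $u(T_i)=u(a)+\int_I1\{t\le T_i\}u'(t)\,dt$. Hence
$$\|u\|_I\le m^{-1/2}\|\mathbf X\|_{op}\Big(|u(a)|+\int_I|u'|\Big). \tag{A.9}$$
Write $u=P+r$, where $P$ is the Taylor polynomial of degree $d-1$ at $a$. Then $r(a)=0$ and $\int_I|r'|\le[u]K^{-d}$. Applying regularity to $P$ and (A.9) to $r$ proves (b).

For (a), a $1/2$-net of the unit sphere and (c2) show that, for small $\xi$,
$$P\{\|\mathbf X\|_{op}>\sqrt m\log(1/\xi)\}\le5^m2^{2m}\exp\Big\{-\frac{m\log^2(1/\xi)}{4\kappa^2}\Big\}\le\xi^m .$$

Now fix $P$ with $\sup_I|P|=1$. By the Remez inequality for the polynomial $|P|^2$, the set $\{t\in I:|P(t)|<c_\eta\}$ has length at most $\eta|I|$. It is a union of at most $d$ intervals. So at least $(1-2\eta)m$ observations in $I$ have $|P(T_i)|\ge c_\eta$. For each of them, the density bound in (c2) gives $E\exp[-\{X_i^TP(T_i)\}^2/\xi^2]\le C_\eta\xi$. Thus
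$$P(\|P\|_I\le2\xi)\le e^{4m}(C_\eta\xi)^{(1-2\eta)m}.$$

The maps with $\sup_I|P|=1$ have a $\xi^2$-net of size at most $(3/\xi^2)^{d|J|}\le3^m\xi^{-\eta m}$. Suppose the bound on $\|\mathbf X\|_{op}$ holds. By (A.9) and Markov's inequality for polynomials, passing to the net changes $\|P\|_I$ by at most $C\xi^2\log(1/\xi)\le\xi$. So, for $\xi\le\xi_\eta$, a cell is irregular with probability at most $\xi^{(1-4\eta)m}$.

The cells are independent, and $K\le\xi^{-\eta m}$. The probability of at least $b$ irregular cells is therefore at most $\xi^{(1-5\eta)mb}$. Each cell has length $m/n$, and (a) follows. ∎

**Lemma A.2.** *Let $u:[0,1]\to\mathbb R^p$, and let $E\subset[0,1]$ satisfy $|E|\le x\le1/4$. If $|u|\le z$ outside $E$, then*
$$\int_E|u|^2\le(1+C\eta)\frac{[u]^2x^{2d+1}}{(2d+1)(d!)^2}+C_\eta xz^2 .$$
*If $x\le1/8$ then, without any bound outside $E$,*
$$\|u\|^2\le C\int_{E^c}|u|^2+C[u]^2x^{2d+1}. \tag{A.10}$$

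**Proof of Lemma A.2.** All intervals are intersected with $[0,1]$. Let $r(t)$ be the least $r$ for which $[t-r,t+r]\setminus E$ has measure $\eta^2x$. Then $r(t)\le2x$, and this set contains $d$ points at mutual distances of at least $\eta^2x/(2d)$. Lagrange interpolation of each coordinate at these points gives
$$|u(t)|\le[u]\,r(t)^d/d!+C_\eta z. \tag{A.11}$$

Fix $y\ge\eta x$ such that $A=\{t:r(t)>y\}$ is nonempty. Let $U$ be the union of the intervals $(t-y,t+y)$ over $t\in A$. Each has length at least $y$, and at most a fraction $\eta$ of it lies outside $E$. Any compact subset of $U$ is covered by finitely many of these intervals, with no point in more than two. Hence $|U\setminus E|\le2\eta|U|$, and
$$|U|\le x':=\frac{x}{1-2\eta}<1 .$$
Since $U\ne[0,1]$, the set $U\setminus A$ contains an interval of length $y$. So $|A|\le x'-y$. Consequently
$$\int_Er^{2d}\le x(\eta x)^{2d}+\int_0^{x'}2d\,y^{2d-1}(x'-y)\,dy\le(1+C\eta)\frac{x^{2d+1}}{2d+1}.$$
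The first claim follows from (A.11) and $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$.

For (A.10), add to $E$ the points at which $|u|^2>x^{-1}\int_{E^c}|u|^2$. This adds measure at most $x$. Apply the first claim with $2x$ in place of $x$ and $\eta=1/10$. ∎

**Lemma A.3.** *Let the errors be $N(0,\sigma^2)$, and let $f$ vanish outside $[0,x]$. Suppose that, for a small enough $c_\eta$,*
$$nx\to\infty,\qquad nx\le c_\eta s\ell,\qquad nx\log(1+s\|f\|_\infty^2)\le2(1-\eta)s\ell .$$
*Form $S$ by drawing one index uniformly from each of $s$ disjoint groups of size $M=\lfloor p/s\rfloor$, and set $\alpha_j^S=f1\{j\in S\}$. If $S'$ is a draw from the posterior, independent of $S$ given the data, then $P(|S\cap S'|\ge\eta s)\to0$. The Bayes risk is at least $(1-\eta-o(1))s\|f\|^2$.*

**Proof of Lemma A.3.** Condition on the $T_i$. Only the $\nu$ observations with $T_i\le x$ are informative, and we may assume $\nu=(1+o(1))nx$. All products below are over these observations.

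Put $a_i=1+sf(T_i)^2$ and $a=1+s\|f\|_\infty^2$. Let $\phi$ be the error density and $q_i$ the $N(\mu(0),a_i)$ density. Define
$$\Lambda_S=\prod_i\frac{\phi\{Y_i-\mu(X_i^T\alpha^S(T_i))\}}{q_i(Y_i)},$$
and let $Z$ be its average over the prior. As $Z$ is a likelihood ratio for the marginal law of the data, $P(Z<e^{-\nu})\le e^{-\nu}$. By (c2) and (c3), the event
$$G=\Big\{\sum_i\frac{(Y_i-\mu(0))^2}{a_i}\le C\nu\Big\}$$
has probability tending to one. On $G$ we have $\prod_iq_i(Y_i)^{-1}\le C^\nu\prod_ia_i^{1/2}$.

Fix $S$ and $S''$ with $|S\cap S''|=\theta s$, and let the data come from $\alpha^S$. Put $V_i=X_i^T(\alpha^S-\alpha^{S''})(T_i)$. Integrating first over $\varepsilon_i$ using (c3), and then over $X_i$ using (c2), gives
$$E\,\phi\{Y_i-\mu(X_i^T\alpha^{S''}(T_i))\}\le CEe^{-cV_i^2}\le C\{1+(1-\theta)sf(T_i)^2\}^{-1/2}.$$
It follows that
$$E[1_G\Lambda_{S''}]\le C^\nu\min\{a,(1-\theta)^{-1}\}^{\nu/2}.$$

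If $S''$ is an independent draw from the prior, then $P(\theta\ge y)\le2^sM^{-ys}$. The posterior has density $\Lambda_{S''}/Z$ with respect to the prior. Splitting at $\theta=1-\eta/2$, we get
$$P(|S\cap S'|\ge\eta s)\le o(1)+(eC)^\nu2^s\Big\{M^{-\eta s}(2/\eta)^{\nu/2}+M^{-(1-\eta/2)s}a^{\nu/2}\Big\}.$$
The last term is at most $\exp\{C_\eta\nu-\eta s\ell/2+o(s\ell)\}$, which tends to zero if $c_\eta$ is small. Finally, the Bayes risk equals
$$\tfrac12E\|\alpha^S-\alpha^{S'}\|^2=(s-E|S\cap S'|)\|f\|^2 .\qquad∎$$

**Proof of Theorem 2.** By (A.1), the assumption $r_e=o(h^{2d+1})$ forces $\gamma\to\infty$. The lower bound follows from (A.8) on letting $\eta\to0$.

For the upper bound, let $B^2=(2+C_1\eta)s\rho_n^2$, where $C_1$ exceeds the constant $C$ in (A.5). Put
$$\mathcal C'=\{\beta\in\mathcal C:\ \|\beta-\beta'\|\le B\text{ for all }\beta'\in\mathcal C\}.$$
By its definition, $\mathcal C'$ has diameter at most $B$. Since $\|\bar\alpha-\alpha\|^2\le sr_e=o(s\rho_n^2)$, (A.5) shows that $\bar\alpha\in\mathcal C'$ with probability $1-O(1/n)$.

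By Jung's theorem, a finite set of diameter $B$ in a Hilbert space lies in a ball of radius $B/\sqrt2$ centered in its convex hull. Take this center for $\mathcal C'$ as the estimator. Its risk is at most $(1+C\eta+o(1))s\rho_n^2$, and we let $\eta\to0$. ∎

**Proof of Theorem 3.** We first construct a selector that is correct, with probability tending to one, whenever
$$\min_{j\in S}\|\alpha_j\|^2\ge(1+C\eta)\rho_n^2+C_\eta r_t. \tag{A.12}$$
This gives the upper bounds in both (i) and (ii).

Compute the pilot $\hat\alpha$ from $\lceil(1-\eta)n\rceil$ observations, and split the rest into three parts of size $n'\sim\eta n/3$. The smaller sample changes $w,\gamma,h$ by factors $1+O(\eta)$. We condition on a pilot for which $\delta=\hat\alpha-\alpha$ satisfies (A.3) and (A.4), with these changes.

*Step 1. Locating the errors of the pilot.* For an interval $B$ of length $b\ge cn^{-1/(2d+1)}$, use the first part to compute
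$$\hat v_B=\frac1{n'b}\sum_{T_i\in B}\{Y_i-X_i^T\hat\alpha(T_i)\}^2 .$$
Its mean lies between $cb^{-1}\int_B|\delta|^2$ and $C(1+\sup_B|\delta|^2)$. Polynomial approximation gives
$$b^{-1}\int_B|\delta|^2\ge c\sup_B|\delta|^2-Csb^{2d}.$$
By Bernstein's inequality, $\hat v_B$ differs from its mean by $o(1+\sup_B|\delta|^2)$, simultaneously over a partition into such intervals. Hence
$$1+sb^{2d}+\hat v_B\ \asymp\ 1+sb^{2d}+\sup_B|\delta|^2. \tag{A.13}$$
Let $G$ be the union of the pilot's cells with $\hat v_I\le C_\eta$. By (A.3) and (A.13), $G\supset E_0^c$ if this constant is large. So $|G^c|\le Cw$, and $|\delta|\le C_\eta$ on $G$.

The variables (2.2) satisfy $E[Z_{ij}|T_i]=\alpha_j(T_i)$. Given $T_i$, their sub-exponential norm is at most $C(1+|\delta(T_i)|)$. Let $u$ be a fixed function supported where $1+|\delta|^2\le\tau$. In the second or third part of the sample, with probability at least $1-2e^{-y}$,
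$$\Big|\frac1{n'}\sum_iZ_{ij}u(T_i)-\int\alpha_ju\Big|\le C_\eta\sqrt\tau\Big(\|u\|\sqrt{\frac yn}+\|u\|_\infty\frac yn\Big). \tag{A.14}$$

*Step 2. A quadratic test on $G$.* Let $N=\lceil r_t^{-1/(2d)}\rceil$. Then
$$N\le2\sqrt{n/\ell},\qquad N(N+\ell)\le Cn,\qquad \sqrt{\ell(N+\ell)}\le Cnr_t .$$
Let $\Pi$ be the projection onto piecewise polynomials of degree less than $d$ on $N$ equal intervals. Take an orthonormal basis $\{\varphi_k\}$ of this space, and let $g_j=(\int_G\alpha_j\varphi_k)_k$. Estimate $g_j$ as in (A.14) from the second and third parts separately. Let $U_j$ be the inner product of the two estimates.

A function of unit norm in this space is bounded by $C\sqrt N$. By (A.14), each estimation error is therefore at most $C_\eta\sqrt{\ell/n}$ in any fixed direction, except with probability $O(p^{-2})$. By a net argument, its norm is at most $C_\eta\sqrt{(N+\ell)/n}$ with the same probability. The two errors are independent. Thus, simultaneously in $j$,
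$$\big|U_j-|g_j|^2\big|\le C_\eta\sqrt{\frac\ell n}\Big(|g_j|+\sqrt{\frac{N+\ell}n}\Big)\le\frac{|g_j|^2}2+C_\eta'r_t .$$
Select $j$ if $U_j>C_\eta'r_t$. No irrelevant predictor is selected.

If $\int_G\alpha_j^2\ge c_\eta\|\alpha_j\|^2>0$, then
$$|g_j|\ge\|\alpha_j\|^{-1}\int_G\alpha_j\Pi\alpha_j\ge c_\eta\|\alpha_j\|-CN^{-d}.$$
Under (A.12), such a $j$ is selected.

When $\gamma\le\gamma_\eta$, (A.10) gives $\|\alpha_j\|^2\le C\int_G\alpha_j^2+C_\eta r_t$. In this case every relevant predictor is selected, and we are done.

*Step 3. A scan when $\gamma>\gamma_\eta$.* Divide $[0,1]$ into equal blocks of length $b\asymp w\gamma^{-\eta/(4d)}$, and put $\tau=sb^{2d}\asymp\gamma^{1-\eta/2}$. We have $b\ge s^{-1/(2d)}\ge cn^{-1/(2d+1)}$, and $nb\ge\ell$ by (A.1). Retain a block $B$ if $\hat v_B\le C_\eta\tau$.

If $|B\setminus E_1|\ge\eta b$, interpolation as in (A.11) and the bound (A.4) give $\sup_B|\delta|^2\le C_\eta\tau$. By (A.13), such a block is retained when the threshold constant is large. The discarded blocks therefore have total length at most
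$$|E_1|/(1-\eta)\le(1+C\eta)h .$$
On the retained blocks, $|\delta|^2\le C_\eta\tau$.

On each retained block, use the second part of the sample to estimate the projection of $\alpha_j$ onto polynomials of degree less than $d$. By (A.14), simultaneously over $j$ and these blocks, the estimate differs from $\alpha_j$ in supremum norm by at most
$$C_\eta\Big(b^d+\sqrt{\frac{\tau\ell}{nb}}\Big)\le C_\eta w^d\gamma^{-\eta/8}\le z:=w^d\gamma^{-\eta/9}.$$
Select $j$ also if one of these estimates exceeds $z$ in supremum norm. Again no irrelevant predictor is selected.

Suppose the scan does not select a relevant $j$. Then $|\alpha_j|\le2z$ on all retained blocks. Apply Lemma A.2 to the union of the discarded blocks, and use $|G^c|\le Cw$, to obtain
$$\int_{G^c}\alpha_j^2\le(1+C\eta)\rho_n^2+C_\eta wz^2\le(1+C'\eta)\rho_n^2 .$$
With a large enough $C$ in (A.12), this implies $\int_G\alpha_j^2\ge\eta\|\alpha_j\|^2$. So Step 2 selects $j$.

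*Step 4. Lower bounds.* Let a single coefficient, at an unknown position $j$, be nonzero. If it is the constant $c\sqrt{\ell/n}$, the divergence from the model $\alpha=0$ is at most $Cc^2\ell$.

Alternatively, let it be a sum of the functions (A.6) with independent random signs, where $N=\lceil(n^2/\ell)^{1/(4d+1)}\rceil$. Put $a_k=\sigma^{-2}\sum_iX_{ij}^2\psi_k(T_i)^2$. Given the design, the likelihood ratio of this mixture has second moment $\prod_k\cosh a_k$ under $\alpha=0$. Its divergence is thus at most
$$\sum_kEa_k^2/2\le Cc^4n^2N^{-4d-1}\le Cc^4\ell .$$
For small $c$, Fano's lemma over the $p$ positions gives an error of at least $1/2$ in both constructions. This accounts for $r_t$, and it proves (i) when $\gamma\le\gamma_\eta$.

When $\gamma>\gamma_\eta$, use the prior of Lemma A.3 with the spike (A.7), whose norm is $(1-\eta)^{d+1/2}\rho_n$. By the Cauchy-Schwarz inequality, every selector satisfies
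$$P(\hat S=S)^2\le P(S'=S)\to0 .$$
This completes (i) and gives the second limit in (ii).

If $|\hat S|\le s$, the same inequality applied to the posterior inclusion probabilities gives
$$E|\hat S\cap S|\le(sE|S'\cap S|)^{1/2}.$$
In (ii) we have $\gamma\to\infty$, so Lemma A.3 applies to this prior with arbitrarily small $\eta$. Hence $E|S'\cap S|=o(s)$. ∎

**Proof of Theorem 4.** All statements hold with probability tending to one.

*Step 1. A substitute for the restricted eigenvalue condition.* Let $k=Ms$ for an integer constant $M$ chosen below. Apply Lemma A.1 with $\eta=1/10$, $\xi=\xi_\eta$, and $A_0$ depending on $M$. A union bound gives $|E(J,\xi)|\le C_Mw\to0$ for all $|J|\le k$.

By Lemma A.1(b) and (A.10), if $A_1\ge1$ is large enough in terms of $M$, then
$$\|u\|^2\le C_1\|u\|_n^2+\lambda^2[u]^2\qquad\text{whenever }|S(u)|\le k. \tag{A.15}$$
The constant $C_1$ does not depend on $M$.

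*Step 2. The basic inequality.* The number $N=\lceil\lambda^{-1/d}\rceil$ of knot intervals satisfies $N(N+\ell)\le Cn$ and $N+\ell\le Cn\lambda^2$. On each knot interval $I$, a spline $f$ satisfies $\sup_If^2\le CN\int_If^2$. Bernstein's inequality and a net argument give, for all $j$ and all $f\in\mathcal S$,
$$\Big|\frac1n\sum_i\varepsilon_iX_{ij}f(T_i)\Big|\le C\lambda\|f\|,\qquad \frac1n\sum_iX_{ij}^2f(T_i)^2\le C\|f\|^2. \tag{A.16}$$

Each $\alpha_j\in\mathcal H$ has a spline approximant $\bar\alpha_j$ with $\|\bar\alpha_j-\alpha_j\|_\infty\le CN^{-d}$ and $[\bar\alpha_j]\le L_1$ (Schumaker (2007), Section 6.4). We take $\bar\alpha_j=0$ for $j\notin S$. Then $\|\bar\alpha-\alpha\|_n^2\le Cs\lambda^2$.

Put $\delta=\tilde\alpha-\bar\alpha$, $W_j=\|\delta_j\|+\lambda[\delta_j]$, and $W=\sum_jW_j$. By the triangle inequality, the penalty sum at $\tilde\alpha$ exceeds that at $\bar\alpha$ by at least $W-2\sqrt s\|\delta\|-2L_1s\lambda$. Comparing the two values of the objective (2.3) gives, for large $A_2$,
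$$\|\delta\|_n^2+A_2\lambda W\le4A_2\lambda\sqrt s\|\delta\|+CA_2s\lambda^2. \tag{A.17}$$

*Step 3. Removing the sparsity restriction.* We use the sampling argument in the transfer principle of Oliveira (2013). For $z\in\mathbb R^p$, let $u_j=z_j\delta_j$, and write the right side of (A.15) minus its left side as $z^TQz$. This form is nonnegative for $k$-sparse $z$. By (A.16), $Q_{jj}\le C_2W_j^2$, with $C_2$ free of $M$.

Draw $j_1,\ldots,j_k$ independently with probabilities $\pi_j=W_j/W$, and set $z=k^{-1}\sum_re_{j_r}/\pi_{j_r}$, where $e_j$ is the $j$th coordinate vector. Then
$$0\le Ez^TQz\le(1-1/k)\mathbf 1^TQ\mathbf 1+C_2W^2/k .$$
Equivalently,
$$\|\delta\|^2\le C_1\|\delta\|_n^2+\lambda^2[\delta]^2+\frac{C_2W^2}{k-1}.$$

Since $[\delta_j]\le2L_1$, we have $\lambda^2[\delta]^2\le2L_1\lambda W$. By (A.17), $W^2\le32s\|\delta\|^2+Cs^2\lambda^2$. Choose $M\ge64C_2+1$ and use (A.17) once more. This yields
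$$\|\delta\|^2=O(\lambda\sqrt s\|\delta\|+s\lambda^2),$$
so $\|\delta\|^2=O(s\lambda^2)$. As $\|\bar\alpha-\alpha\|^2=O(s\lambda^2)$, the theorem follows. ∎
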